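# An elementary proof of the limit theorem for the lasso around its population target

Claude

*Autonomous unpublished manuscript*

**Summary.** With a fixed tuning parameter and a random design, the lasso estimates the minimizer of a penalized population risk. Lu, Liu, Yin and Zhang showed that the estimator is eventually unique, is strongly consistent, has a piecewise normal limit law and concentrates exponentially. Their theorem rests on sensitivity theory for variational inequalities and on limit theorems for random functions. We give a short proof that needs neither. In rotated co-ordinates the feasible set is an orthant, and the estimation error is an exact Lipschitz function of a sample mean. The theorem then follows from the strong law, the central limit theorem and Chernoff's bound. The tail bound obtained is sharper, and the associated confidence regions are justified under fourth moments alone.

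*Keywords*: Confidence regions; Lasso; Normal map; Random design; Sample average approximation; Variational inequality

## 1. Introduction

The lasso (Tibshirani, 1996) selects variables by shrinking coefficients to zero. The same feature complicates inference, because a coefficient on the verge of entering the model has a non-normal limit law. Given independent copies $(X^i,Y^i)$, $i=1,\dots,N$, of $(X,Y)\in\mathbb R^p\times\mathbb R$ and a fixed $\lambda>0$, the lasso solves

$$\min_{\beta_0,\beta}\Big\{\frac1N\sum_{i=1}^N(Y^i-\beta_0-\beta^{\rm T}X^i)^2+\lambda\sum_{j=1}^p|\beta_j|\Big\}.\tag{1}$$

This is the sample average approximation (SAA) of

$$\min_{\beta_0,\beta}\Big\{E(Y-\beta_0-\beta^{\rm T}X)^2+\lambda\sum_{j=1}^p|\beta_j|\Big\}.\tag{2}$$

Theorem 1 of Lu et al. (2017), on which their confidence procedures are built, describes how solutions of problem (1) approach the solution of problem (2). It assumes no linear model and no strict complementarity, and the covariance matrix of $X$ may be singular. Earlier work offers three routes to results of this kind.

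(a) *The variational inequality route* (King and Rockafellar, 1993; Lu and Budhiraja, 2013) is the one that Lu et al. (2017) followed. The sample gradient is treated as a random element of a space of differentiable functions. One needs a uniform strong law, a functional central limit theorem, a delta method and a uniform large deviation bound, together with the homeomorphism and sensitivity theorems of Robinson (1992, 1995).

(b) *The argmin route* (Geyer, 1994; Knight and Fu, 2000) rescales the objective and invokes a theorem on the convergence of minimizers. It yields weak limits, but eventual uniqueness and tail bounds need separate arguments.

(c) *The deterministic route* studies the lasso for a given design. Tibshirani (2013) obtained uniqueness from a rank condition on the equicorrelation set. Under that condition, Berk et al. (2022) used set-valued implicit function theorems to prove Lipschitz continuity and directional differentiability in the response and in $\lambda$.

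Our contribution is to obtain every part of the theorem from one finite sample identity, equation (11). We keep the *sample* Hessian in the local equation instead of replacing it by its limit. The local equation then has no remainder, so there is nothing for an implicit function theorem or a delta method to do. The data enter through only one averaged vector and one averaged matrix, so no uniform limit theorem is required. The only facts from optimization that we take for granted are the first-order condition for a convex program and the basic properties of Euclidean projection.

The individual devices are not new. Our rotation is the familiar splitting of a coefficient into positive and negative parts (Tibshirani, 1996). Identity (7) is known for all polyhedra (Pang, 1990; Robinson, 1991). Lemma 2 uses the classical monotonicity estimate (Lions and Stampacchia, 1967). Solving a reduced problem and then certifying its solution resembles the primal–dual witness method of Wainwright (2009). For smooth $M$-estimators, Kuchibhotla (2018) similarly proved deterministic bounds before applying any probability. We prove each of these steps in the form that we use.

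Section 2 reformulates the two problems and states three deterministic lemmas. Section 3 gives the theorem and its consequence for confidence regions. Section 4 works through an example, and Section 5 concludes. Appendix A contains the whole proof of the main theorem, and Appendix B treats the confidence regions.

Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm that it induces, and $\Rightarrow$ is weak convergence. For a closed convex set $C$, $\Pi_C$ is the Euclidean projector. The normal cone at $\theta\in C$ is $N_C(\theta)=\{v:\langle v,\theta'-\theta\rangle\le0\text{ for all }\theta'\in C\}$.

## 2. Problem transformations

### 2.1. The quadratic program and the assumptions

Put $n=2p+1$ and write points of $\mathbb R^n$ as $\theta=(\beta_0,\beta,t)$. Replacing $|\beta_j|$ by $t_j$ turns problems (1) and (2) into convex quadratic programs over

$$S=\{(\beta_0,\beta,t):t_j+\beta_j\ge0,\ t_j-\beta_j\ge0,\ j=1,\dots,p\}.\tag{3}$$

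Their minimizers are the lasso solutions, extended by $t_j=|\beta_j|$. Let $W=(1,X,0)\in\mathbb R^n$ and $e_p=(1,\dots,1)\in\mathbb R^p$. One observation contributes the gradient

$$F(\theta,X,Y)=2(\langle W,\theta\rangle-Y)W+(0,0,\lambda e_p)\tag{4}$$

and the Hessian $2WW^{\rm T}$. We denote their expectations by $f_0(\theta)$ and $L$, and their sample means by $f_N(\theta)$ and $L_N$. Both matrices are symmetric and positive semidefinite.

**Assumption 1.** The variables $X_1,\dots,X_p$ and $Y$ have finite fourth moments.

**Assumption 2.** The point $(\tilde\beta_0,\tilde\beta)$ solves problem (2). Set

$$\tilde q=-2E\{(Y-\tilde\beta_0-\tilde\beta^{\rm T}X)X\},\qquad \mathcal J=\{j:\tilde\beta_j\ne0\text{ or }|\tilde q_j|=\lambda\}.$$

The principal submatrix $Q$ of $L$ that corresponds to $\beta_0$ and $(\beta_j)_{j\in\mathcal J}$ is non-singular.

These are assumptions 1 and 2 of Lu et al. (2017). The condition on $\tilde q_j$ has to be read with both signs. Otherwise it would admit $X_1=X_2$ with $\tilde\beta_1>0=\tilde\beta_2$, where uniqueness fails.

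Let $\tilde\theta=(\tilde\beta_0,\tilde\beta,\tilde t)$ with $\tilde t_j=|\tilde\beta_j|$, and let $\Sigma_0$ be the covariance matrix of $F(\tilde\theta,X,Y)$. The next assumption is used only for the tail bound.

**Assumption 3.** Each entry of $F(\tilde\theta,X,Y)$ and of $WW^{\rm T}$ has a moment-generating function that is finite near zero.

The corresponding hypothesis of Lu et al. (2017) is their assumption 3, parts (a) and (b). It is stated in their on-line appendix, which we have not been able to consult. We take it in the form given for the underlying general theorem by Lamm et al. (2014), assumption 4. Among other things, that hypothesis requires the centred gradient and the centred Hessian to be sub-Gaussian, uniformly over a neighbourhood of $\tilde\theta$. It therefore implies ours.

### 2.2. The normal map and the critical cone

The normal map of a function $f$ and a closed convex set $C$ is

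$$f_C(z)=f(\Pi_C(z))+z-\Pi_C(z).$$

Suppose that $f$ is the gradient of a convex function. A point $\theta\in C$ minimizes that function over $C$ exactly when $-f(\theta)\in N_C(\theta)$, and $\theta=\Pi_C(z)$ exactly when $z-\theta\in N_C(\theta)$. Comparing the two conditions gives

$$f_C(z)=0\iff z=\theta-f(\theta)\text{ for a minimizer }\theta,\quad\text{in which case }\theta=\Pi_C(z).\tag{5}$$

Let $T_S(\tilde\theta)=\{v:\tilde\theta+\delta v\in S\text{ for some }\delta>0\}$ be the tangent cone to the polyhedron $S$. Define the point $z_0$ and the critical cone $K$ by

$$z_0=\tilde\theta-f_0(\tilde\theta),\qquad K=\{v\in T_S(\tilde\theta):\langle f_0(\tilde\theta),v\rangle=0\}.\tag{6}$$

By statement (5), $\Pi_S(z_0)=\tilde\theta$. Let $c>0$ be a quarter of the smallest eigenvalue of $Q$, and put $\gamma=2+(1+\|L\|)/c$. Assumptions 1 and 2 are in force in the three lemmas below.

**Lemma 1.** There is an $r>0$ such that

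$$\Pi_S(z_0+h)=\tilde\theta+\Pi_K(h)\qquad\text{whenever }\|h\|\le r.\tag{7}$$

Moreover, $\langle v,Lv\rangle\ge2c\|v\|^2$ for every $v$ in the linear span of $K$.

**Lemma 2.** Let $M$ be symmetric and positive semidefinite, with $\|M-L\|\le c$. Then $M_K(h)=M\Pi_K(h)+h-\Pi_K(h)$ defines a bijection of $\mathbb R^n$ whose inverse is $\gamma$-Lipschitz.

### 2.3. An exact solution of the sample average approximation problem

The sample quadratic program is equivalent to the variational inequality

$$0\in f_N(\theta)+N_S(\theta),\tag{8}$$

whose normal map formulation is

$$(f_N)_S(z)=0.\tag{9}$$

Let $\xi_N=f_N(\tilde\theta)-f_0(\tilde\theta)$. This is a mean of independent, identically distributed, centred vectors with covariance matrix $\Sigma_0$. Since $f_N$ is affine,

$$f_N(\tilde\theta+u)=f_0(\tilde\theta)+\xi_N+L_Nu\qquad\text{for all }u\in\mathbb R^n.\tag{10}$$

Neither equation (7) nor equation (10) has an error term, and together they solve equation (9).

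**Lemma 3.** On the event $A_N=\{\|L_N-L\|\le c,\ \gamma\|\xi_N\|<r\}$, equation (9) has exactly one solution $z_N$ in $\mathbb R^n$, and problem (8) has exactly one solution $\hat\theta=\Pi_S(z_N)$. They are given by

$$z_N-z_0=\{(L_N)_K\}^{-1}(-\xi_N),\qquad\hat\theta-\tilde\theta=\Pi_K(z_N-z_0).\tag{11}$$

In particular, on $A_N$,

$$\|z_N-z_0\|\le\gamma\|\xi_N\|,\qquad\|L_K(z_N-z_0)+\xi_N\|\le\gamma\|L_N-L\|\,\|\xi_N\|.\tag{12}$$

## 3. Inference for the population target

### 3.1. Convergence and limit distributions

We can now state theorem 1 of Lu et al. (2017), with a sharper last part. For samples at which equation (9) does not have a unique solution, $z_N$ may be chosen in any measurable way. We always write $\hat\theta=(\hat\beta_0,\hat\beta,\hat t)=\Pi_S(z_N)$.

**Theorem 1.** Let assumptions 1 and 2 hold, and let $Z\sim\mathcal N(0,\Sigma_0)$.

(a) Almost surely, for all sufficiently large $N$, $z_N$ is the only solution of equation (9) in $\mathbb R^n$ and $\hat\theta$ is the only solution of problem (8). Furthermore, $z_N\to z_0$ and $\hat\theta\to\tilde\theta$ almost surely.

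(b) The map $L_K$ is a homeomorphism of $\mathbb R^n$, and

$$\begin{aligned}\sqrt N\,L_K(z_N-z_0)&\Rightarrow Z,\\ \sqrt N(z_N-z_0)&\Rightarrow(L_K)^{-1}(Z),\\ \sqrt N\{\Pi_S(z_N)-\Pi_S(z_0)\}&\Rightarrow\Pi_K\circ(L_K)^{-1}(Z).\end{aligned}\tag{13}$$

(c) If assumption 3 also holds, there are $\epsilon_0\in(0,1]$ and $M_0,\sigma_0>0$ such that, for all $N$ and all $\epsilon\in(0,\epsilon_0]$,

$$P(\|\hat\theta-\tilde\theta\|<\epsilon)\ge P(\|z_N-z_0\|<\epsilon)\ge1-M_0\exp(-N\epsilon^2/\sigma_0).\tag{14}$$

The bound in Lu et al. (2017), expression (19), divides $M_0$ by a positive power of $\epsilon$ and subtracts a further term $\delta_0\exp(-N\mu_0)$. As $\epsilon\le1$, it follows from inequality (14) for any $\delta_0,\mu_0>0$.

### 3.2. Confidence regions

This subsection is not needed for theorem 1. It shows that equation (11) also yields theorems 2 and 3 of Lu et al. (2017), without their exponential moment conditions. Lu (2014) earlier avoided such conditions by using a different pivot.

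The full-dimensional cells of the normal manifold of $S$ are the sums of a face of $S$ and the normal cone on its relative interior. The other cells are their faces. Choose $g(N)>0$ with $g(N)\to\infty$ and $g(N)/\sqrt N\to0$, for instance $g(N)=N^{1/3}$. Among the cells within distance $1/g(N)$ of $z_N$, take one of least dimension. Let $\Lambda_N$ be the directional derivative map of $\Pi_S$ on its relative interior, and set

$$\Phi_N(h)=L_N\Lambda_N(h)+h-\Lambda_N(h),\qquad R_N=\sqrt N\,\Phi_N(z_N-z_0).$$

Let $\Sigma_N$ be the sample covariance matrix of the vectors $F(\hat\theta,X^i,Y^i)$, with eigenvalues $d_1\ge\dots\ge d_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. Let $l_N$ count the eigenvalues that are at least $1/g(N)$, and let $l$ be the rank of $\Sigma_0$. The matrices $\Sigma_N$ and $\Sigma_0$ vanish outside their upper left $(p+1)\times(p+1)$ blocks $\Sigma_N^1$ and $\Sigma_0^1$.

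**Theorem 2.** Let assumptions 1 and 2 hold.

(a) With probability tending to 1,

$$\Lambda_N=\Pi_K,\qquad\sup_{h\ne0}\frac{\|\Phi_N(h)-L_K(h)\|}{\|h\|}<\frac1{g(N)},\qquad R_N=-\sqrt N\,\xi_N.\tag{15}$$

In particular, $R_N\Rightarrow\mathcal N(0,\Sigma_0)$.

(b) We have $\Sigma_N\to\Sigma_0$ almost surely, $P(l_N=l)\to1$, and

$$\sum_{k\le l_N}\langle u_k,R_N\rangle^2/d_k\Rightarrow\chi^2_l,\qquad\sum_{k>l_N}\langle u_k,R_N\rangle^2\Rightarrow0.\tag{16}$$

If $\Sigma_0^1$ is non-singular, then also $\operatorname{diag}\{(\Sigma_N^1)^{-1/2},I_p\}R_N\Rightarrow\mathcal N(0,I_{p+1})\times0$.

## 4. An example

In the first example of Lu et al. (2017), $Y=2X_1+X_2+3\varepsilon$ and $\lambda=3$. The covariates are jointly normal with zero means, unit variances and correlation $\tfrac12$, and $\varepsilon$ is an independent standard normal variable. Here $\tilde\beta_0=0$, $\tilde\beta=(1,0)$ and $\tilde q=(-3,-3)$, so

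$$K=\{(b_0,b,s):s=b,\ b_2\ge0\}.$$

Write $Z=(Z_0,Z_1,Z_2,0,0)$. By statement (5), the limit of $\sqrt N(\hat\beta-\tilde\beta)$ minimizes $b_1^2+b_1b_2+b_2^2-Z_1b_1-Z_2b_2$ subject to $b_2\ge0$. Hence

$$b_2=\max\{0,(2Z_2-Z_1)/3\},\qquad b_1=(Z_1-b_2)/2.$$

The limit law puts mass $\tfrac12$ on $b_2=0$. This agrees with their simulation, in which $\hat\beta_2=0$ in 208 of 400 replications.

## 5. Discussion

Equation (11) reduces the theorem to the behaviour of the two averages $\xi_N$ and $L_N$. Its three parts are the strong law, the central limit theorem and Chernoff's bound for those averages. Lemmas 1–3 make no use of independence, so parts (a) and (b) extend to any sampling scheme under which $(\xi_N,L_N)\to(0,L)$ almost surely and $\sqrt N\xi_N$ has a centred normal limit, whose covariance matrix then replaces $\Sigma_0$.

The shortcut depends on the loss being convex and quadratic. It does not replace the theorem of Lu and Budhiraja (2013) for non-linear variational inequalities. We have also not treated inference for the coefficients of a true linear model, which is the subject of section 4 of Lu et al. (2017).

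## Appendix A: Proof of the main theorem

### A.1. Proof of lemma 1

For $v=(b_0,b,s)\in\mathbb R^n$, list the numbers $(s_j\pm b_j)/\sqrt2$ as $[v]_1,\dots,[v]_{2p}$. Together with $b_0$ they are orthonormal co-ordinates, in which $S=\{v:[v]_k\ge0\text{ for all }k\}$. Thus $\Pi_S$ keeps $b_0$ and takes the positive part of each $[v]_k$.

Put $a_k=[z_0]_k$. Since $\tilde\theta=\Pi_S(z_0)$ and $f_0(\tilde\theta)=\tilde\theta-z_0$, the intercept co-ordinate of $f_0(\tilde\theta)$ is 0, and

$$[\tilde\theta]_k=\max(a_k,0),\qquad[f_0(\tilde\theta)]_k=\max(-a_k,0).$$

So $v\in T_S(\tilde\theta)$ means that $[v]_k\ge0$ whenever $a_k\le0$. For such $v$, the sum $\langle f_0(\tilde\theta),v\rangle=\sum_{a_k<0}|a_k|[v]_k$ has non-negative terms. Therefore

$$K=\{v:[v]_k\ge0\text{ if }a_k=0,\ \ [v]_k=0\text{ if }a_k<0\}.\tag{17}$$

Choose $r>0$ no larger than any non-zero $|a_k|$, and let $\|h\|\le r$. Then $\max(a_k+[h]_k,0)-\max(a_k,0)$ equals $[h]_k$, $\max([h]_k,0)$ or 0 according as $a_k$ is positive, zero or negative. By equation (17) this is $[\Pi_K(h)]_k$. Both projectors keep the intercept co-ordinate, so equation (7) follows.

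By definition (4), $f_0(\tilde\theta)=(0,\tilde q,\lambda e_p)$, whose rotated co-ordinates are $(\lambda\pm\tilde q_j)/\sqrt2$. Such a co-ordinate is non-zero only when the corresponding $a_k$ is negative. By equation (17), every $v=(b_0,b,s)$ in the span of $K$ therefore satisfies

$$(\lambda+\tilde q_j)(s_j+b_j)=(\lambda-\tilde q_j)(s_j-b_j)=0,\qquad j=1,\dots,p.$$

At least one of $\lambda\pm\tilde q_j$ is non-zero, so $|s_j|=|b_j|$. For $j\notin\mathcal J$ both are non-zero, so $s_j=b_j=0$. With $y=(b_0,(b_j)_{j\in\mathcal J})$ we obtain

$$\langle v,Lv\rangle=\langle y,Qy\rangle\ge4c\|y\|^2\ge2c\|v\|^2.\qquad\square$$

### A.2. Proof of lemma 2

By lemma 1, $\langle v,Mv\rangle\ge c\|v\|^2$ on the span of $K$. For any $w\in\mathbb R^n$, the convex function $\frac12\langle v,Mv\rangle-\langle w,v\rangle$ therefore attains its minimum on the closed set $K$. Statement (5), with $f(v)=Mv-w$, gives an $h$ with $M_K(h)=w$. So $M_K$ is surjective.

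Now let $M_K(h)=w$ and $M_K(h')=w'$, and put $d=\Pi_K(h)-\Pi_K(h')$. Then

$$w-w'=Md+(h-h'-d).\tag{18}$$

The normal cone conditions for the two projections give $\langle h-\Pi_K(h),d\rangle\ge0\ge\langle h'-\Pi_K(h'),d\rangle$, so $\langle h-h'-d,d\rangle\ge0$. Taking the inner product of equation (18) with $d$ yields $\langle w-w',d\rangle\ge c\|d\|^2$, and hence $\|d\|\le\|w-w'\|/c$. By equation (18) again, and since $\|M\|\le\|L\|+c$,

$$\|h-h'\|\le\|w-w'\|+(1+\|M\|)\|d\|\le\gamma\|w-w'\|.$$

This proves injectivity and the Lipschitz bound. $\square$

### A.3. Proof of lemma 3

For $\|h\|\le r$, equations (7), (10) and (6) give

$$(f_N)_S(z_0+h)=f_N\{\tilde\theta+\Pi_K(h)\}+z_0+h-\tilde\theta-\Pi_K(h)=\xi_N+(L_N)_K(h).$$

On $A_N$, lemma 2 shows that the right-hand side has exactly one zero $h_N$ in $\mathbb R^n$. Since $(L_N)_K(0)=0$, it satisfies $\|h_N\|\le\gamma\|\xi_N\|<r$. Hence $z_N=z_0+h_N$ is an isolated solution of equation (9).

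By statement (5), the solution set of equation (9) is the image of a convex set of minimizers under the affine map $\theta\mapsto\theta-f_N(\theta)$, so it is convex. A convex set with an isolated point has no other point. Thus $z_N$ is the only solution, and by statement (5) $\Pi_S(z_N)$ is the only solution of problem (8).

The formula for $\hat\theta$ is equation (7). Finally,

$$L_K(h_N)+\xi_N=L_K(h_N)-(L_N)_K(h_N)=(L-L_N)\Pi_K(h_N),$$

and $\|\Pi_K(h_N)\|\le\|h_N\|\le\gamma\|\xi_N\|$. This gives expression (12). $\square$

### A.4. Proof of theorem 1

(a) By the strong law, $\xi_N\to0$ and $L_N\to L$ almost surely. So, almost surely, $A_N$ holds for all large $N$. Lemma 3 gives both uniqueness statements and $z_N\to z_0$. Continuity of $\Pi_S$ gives $\hat\theta\to\tilde\theta$.

(b) The continuous map $L_K$ is a homeomorphism by lemma 2. The entries of $F(\tilde\theta,X,Y)$ are polynomials of degree at most 2 in $(X,Y)$, so they have finite variances, and the central limit theorem gives $-\sqrt N\xi_N\Rightarrow Z$. Since $P(A_N)\to1$ and $L_N\to L$, expression (12) yields

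$$\sqrt N\,L_K(z_N-z_0)=-\sqrt N\,\xi_N+o_p(1)\Rightarrow Z.$$

The maps $(L_K)^{-1}$ and $\Pi_K$ are continuous, and they are positively homogeneous because $K$ is a cone. Applying them in turn, and using equation (11), gives the other two limits.

(c) The first inequality holds because $\Pi_S$ is non-expansive. For the second, each of the $n+n^2$ entries of $\xi_N$ and $L_N-L$ is a mean $\bar U$ of $N$ independent copies of a centred variable $U$. By assumption 3 and Taylor's theorem there are $\tau,\zeta_0>0$, common to all entries, with $\log E\exp(\zeta U)\le\tau\zeta^2$ for $|\zeta|\le\zeta_0$. Chernoff's bound with $\zeta=\pm\eta/(2\tau)$ gives

$$P(|\bar U|\ge\eta)\le2\exp\{-N\eta^2/(4\tau)\},\qquad0<\eta\le2\tau\zeta_0.$$

Let $0<\epsilon\le\epsilon_0=\min(1,r,\gamma c,2n\gamma\tau\zeta_0)$ and take $\eta=\epsilon/(n\gamma)$. If all entries are below $\eta$ in absolute value, then $\|\xi_N\|$ and $\|L_N-L\|$ are below $\epsilon/\gamma$. In that case $A_N$ holds, and $\|z_N-z_0\|<\epsilon$ by expression (12). A union bound gives inequality (14) with $M_0=2(n+n^2)$ and $\sigma_0=4\tau n^2\gamma^2$. $\square$

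## Appendix B: Proof of theorem 2

(a) By theorem 1 and assumption 1, both $z_N-z_0$ and $L_N-L$ are $O_p(N^{-1/2})$. So, with probability tending to 1, $A_N$ holds and

$$\max(\|z_N-z_0\|,\|L_N-L\|)<1/g(N)<r/2,$$

where $r$ is as chosen in Appendix A.1. We work on this event.

In the co-ordinates of Appendix A.1, a cell restricts each $[v]_k$ to one of $[0,\infty)$, $(-\infty,0]$ and $\{0\}$. A cell that misses $z_0$ is at distance at least $r$ from it. The cells within $1/g(N)$ of $z_N$ are therefore exactly those that contain $z_0$. The smallest of them imposes $[v]_k=0$ wherever $a_k=0$, and has $z_0$ in its relative interior.

Equation (7) now gives $\Lambda_N=\Pi_K$, so $\Phi_N=(L_N)_K$. It follows that $\|\Phi_N(h)-L_K(h)\|\le\|L_N-L\|\|h\|$ and, by equation (11), that $R_N=-\sqrt N\xi_N$.

(b) Let $W^i=(1,X^i,0)$. By definition (4),

$$\rho_N:=\frac1N\sum_{i=1}^N\|F(\hat\theta,X^i,Y^i)-F(\tilde\theta,X^i,Y^i)\|^2\le4\|\hat\theta-\tilde\theta\|^2\,\frac1N\sum_{i=1}^N\|W^i\|^4.$$

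Thus $\rho_N\to0$ almost surely and $\rho_N=O_p(1/N)$. The strong law for the vectors $F(\tilde\theta,X^i,Y^i)$ and the Cauchy–Schwarz inequality give $\Sigma_N\to\Sigma_0$ almost surely. The claim for non-singular $\Sigma_0^1$ follows from part (a) and Slutsky's lemma.

Almost surely, $\langle v,F(\tilde\theta,X^i,Y^i)\rangle$ does not depend on $i$ for any $v\in\ker\Sigma_0$. For unit vectors in this $(n-l)$-dimensional space we therefore have $\langle v,\Sigma_Nv\rangle\le2\rho_N$, whether the divisor in $\Sigma_N$ is $N$ or $N-1$. The min–max principle gives $d_{l+1}\le2\rho_N=o_p\{1/g(N)\}$. The eigenvalues $d_1,\dots,d_l$ have positive limits, so $P(l_N=l)\to1$.

Let $\psi$ be a continuous function that vanishes near 0 and equals $1/x$ near the positive eigenvalues of $\Sigma_0$. With probability tending to 1, the sums in expression (16) equal

$$R_N^{\rm T}\psi(\Sigma_N)R_N\qquad\text{and}\qquad R_N^{\rm T}\{I-\Sigma_N\psi(\Sigma_N)\}R_N.$$

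The matrix $\psi(\Sigma_N)$ converges almost surely to the Moore–Penrose inverse $\Sigma_0^+$. By part (a), the two limits are $Z^{\rm T}\Sigma_0^+Z\sim\chi_l^2$ and $Z^{\rm T}(I-\Sigma_0\Sigma_0^+)Z=0$. $\square$
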